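# On the Breakdown Point of Projective Block Kaczmarz for Corrupted Systems of Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile Kaczmarz methods solve a sparsely corrupted linear system by using only the equations with small residual. One may average the accepted equations or project onto all of them at once. Cheng, Jarman, Needell and Rebrova proved that averaging is robust, and gave an example in which projection fails. We ask how much corruption a projective block of a given size can withstand.

We answer this for Gaussian rows with an arbitrary covariance. Up to constants, the breakdown point under randomly placed corruptions is an explicit function of the block size and the spectrum. It is not monotone in the block size, and it collapses at nearly square blocks and at large spectral gaps. Below the threshold the method converges at the uncorrupted rate. Above it, independent Gaussian errors suffice to stall the method. An adaptive adversary lowers the threshold by exactly a logarithmic factor. We also show that a regularized projection keeps the speed and tolerates a constant fraction of corruptions.

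## 1 Introduction

Suppose that we wish to recover $x^\star\in\mathbb R^n$ from $A\in\mathbb R^{m\times n}$ and $b=Ax^\star+b^c$, where a fraction $\beta$ of the entries of $b^c$ are nonzero and of arbitrary size. A quantile block Kaczmarz method samples some equations, keeps the $k$ with the smallest residuals, and updates the iterate using that block.

In [CJNR22], the update averages $k$ single-row projections. The classical update, which projects onto the whole block, is rejected there because the iterate is forced to satisfy any corrupted equation that passes the test. The supporting example uses a matrix with 250 copies of one row, so it leaves open what happens for generic matrices. This matters because projection can be far faster than averaging on ill-conditioned systems.

We therefore ask: *for a given spectrum and block size, what is the largest $\beta$ that projection tolerates?*

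**Theorem 1.1** (Informal version of Theorems 1.3 and 1.4). *Let the rows of a tall matrix $A$ be independent $N(0,\Sigma)$ vectors, and let $k<n$. Define $\lambda$ by $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}=k$, and put*
$$\theta=1-\tfrac1k\operatorname{tr}\Sigma^2(\Sigma+\lambda I)^{-2}.$$
*For $k>n$ put $\theta=1-n/k$. Suppose that $k\theta$ is at least polylogarithmic. Then the projective method breaks down at $\beta\asymp\theta$ for randomly placed corruptions, and at $\beta\log(e/\beta)\asymp\theta$ for adaptive ones.*

For $\Sigma=I$, blocks of $n/2$ or $2n$ rows thus tolerate a constant fraction of corruptions. Blocks of $n\pm\sqrt n$ rows tolerate only a fraction of order $n^{-1/2}$.

### 1.1 Organization

The rest of this section gives notation, earlier work and the formal results. Section 2 describes the method and Section 3 contains the proofs. Section 4 works out examples, and Section 5 lists what remains open.

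### 1.2 Notation

The rows $a_i$ of $A$ are independent $N(0,\Sigma)$ vectors, which we do not normalize. The eigenvalues of $\Sigma$ are $\mu_1\ge\dots\ge\mu_n>0$, and $\kappa=\mu_1/\mu_n$. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $\mathbf e_j=x_j-x^\star$.

Each iteration samples $t\le m$ rows and keeps $k=qt$ of them, where $q\in(0,1)$ is fixed. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $q$ and may change between occurrences.

Let $f(x)=\sum_i\mu_i/(\mu_i+x)$. For $0<k<n$, let $\lambda=\lambda_k$ solve $f(\lambda)=k$, and set
$$p_i=\frac{\mu_i}{\mu_i+\lambda},\qquad \Delta=\sum_{i}p_i(1-p_i).$$
For $k\ge n$, set $\lambda=0$ and $\Delta=k-n$. In both cases $\Delta\le\min(k,|n-k|)$. We put
$$\theta=\frac{\Delta}{k},\qquad \rho=\frac{\mu_n}{\mu_n+\lambda}.$$

### 1.3 Background & Related Work

#### 1.3.1 Quantile Kaczmarz Methods

The single-row method was introduced in [HNRS22] and analyzed for deterministic matrices in [Ste23]. Subsampled versions are studied in [HMR23, Log26], and averaged versions in [CJNR22, SR26]. The general guarantee for averaging in [CJNR22, Theorem 1.8] needs $\beta$ to be at most the inverse square of the condition number of $A^\top A$.

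When $t=m$, the projective method is the concentration step for least trimmed squares [RV06]. For sufficiently tall Gaussian systems, this iteration is known to tolerate a constant $\beta$ [BJK15, SS19]. Those analyses use blocks much taller than they are wide. We know of no earlier threshold for the block sizes between this regime and a single row.

#### 1.3.2 Projective Block Methods

For consistent systems, the rate of Gaussian block projections is described through the ridge parameter $\lambda_k$ and related quantities in [DLLM20, DR24]. It can improve superlinearly with $k$.

For noisy systems, [RN21] gives an error horizon that deteriorates as $k$ approaches $n$. Goldshlager, Hu and Lin [GHL25] show that nearly singular blocks can make the bias and variance arbitrarily large, and they bound the variance for Gaussian rows when $k\le n/2$. We take the regularized update from [GHL25, DNRY25]. These works do not treat quantile selection or exact recovery from sparse corruptions.

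#### 1.3.3 Minimum-Norm Interpolation

The number $1/\theta$ is known in learning theory as the *overfitting coefficient* [ZSVS24]. It describes the amplification of independent noise by one minimum-norm fit, including the double descent peak [HMRT22, CM24]. Our setting differs because the errors are adversarial, the block is selected using the current iterate, and the rows are reused.

### 1.4 Summary of Main Results

**Definition 1.2.** Corruptions are *randomly placed* if each equation is marked with probability $\beta$, independently of the others and of $A$, and $b^c$ is any vector supported on the marks. They are *adaptive* if, before each iteration, an adversary who knows the system and the past chooses $b^c$ with at most $\beta m$ nonzero entries.

The adaptive model contains the fixed adversarial model of [CJNR22]. The next two theorems concern Algorithm 1 with $\nu=0$.

**Theorem 1.3** (Convergence). *Let $L=\log(m\kappa)$ and $\varepsilon\in(0,1)$, and suppose that*
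$$\Delta\ge CL^2,\qquad m\ge \frac{CnL^2}{\varepsilon\,\theta^2\rho}.$$
*Assume that either*

*(a) the corruptions are randomly placed and $\beta\le c\theta$, or*

*(b) the corruptions are adaptive and $\beta\log(e/\beta)\le c\theta$.*

*With probability at least $1-m^{-n}-e^{-c\Delta}$ over $A$ and the marks, the following holds for all $x^\star$, $x_0$, $N$ and all such corruptions. With probability at least $1-\varepsilon-Ne^{-c\sqrt\Delta}$ over the samples,*
$$\|\mathbf e_j\|^2\le\kappa\,(1-c\rho)^j\|\mathbf e_0\|^2\qquad\text{for all }j\le N.$$

The contraction $\rho$ has the same order as that of an uncorrupted block (Remark 3.5).

**Theorem 1.4** (Breakdown). *Suppose that $\Delta\ge C\log^2(2nk)$ and $m\ge Cnk^3$. In each case below, the system has the following property with probability at least $1-2e^{-k}$. For every $x_0$ and $N$, the conclusion holds with probability at least $1-Ne^{-c\sqrt\Delta}$ over the samples.*

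*(a) Let $\beta\ge C\theta$, and let the corruptions be randomly placed with independent $N(0,\sigma^2)$ values. If $\|\mathbf e_0\|_\Sigma\ge\sigma$, then $\|\mathbf e_j\|_\Sigma\ge\sigma$ for all $j\le N$.*

*(b) Let $\beta\log(e/\beta)\ge C\theta$. An adaptive adversary can force $\|\mathbf e_j\|_\Sigma\ge2^j\|\mathbf e_0\|_\Sigma$ for all $j\le N$.*

Regularization removes the dependence on $\theta$.

**Theorem 1.5** (Regularized projection). *If $\nu\ge\max(\lambda_{k/2},\mu_n)$, then Theorem 1.3 holds for Algorithm 1 with $\Delta$, $\theta$ and $\rho$ replaced by $k$, $1$ and $\mu_n/(\mu_n+\nu)$.*

With the smallest permitted $\nu$, a regularized block of $k$ rows has the rate of an exact block of $k/2$ rows, up to a constant. It tolerates a fraction of adaptive corruptions that does not depend on the spectrum.

## 2 The Method

We combine the sampling rule of [CJNR22, Algorithm 2] with the update of [CJNR22, Algorithm 3].

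**Algorithm 1** (Sampled Quantile Projective Block Kaczmarz). Given $x_0$ and $\nu\ge0$, repeat for $j=1,\dots,N$:

1. Sample $t$ rows uniformly without replacement.
2. Let $\tau$ consist of the $k$ sampled rows with the smallest $|a_i^\top x_{j-1}-b_i|$, breaking ties by order of sampling.
3. Set $x_j=x_{j-1}-A_\tau^\top(A_\tau A_\tau^\top+k\nu I)^\dagger(A_\tau x_{j-1}-b_\tau)$.

For $\nu=0$, a block $B=A_\tau$ with corruption $u=b^c_\tau$ sends the error $\mathbf e$ to
$$\mathbf e^+=(I-P)\mathbf e+B^\dagger u,\qquad P=B^\dagger B.\tag{1}$$
The two summands are orthogonal.

**Remark 2.1.** A sample eventually consists entirely of corrupted rows, provided that there are at least $t$ of them. This is the reason for a finite horizon $N$; compare [Log26].

## 3 Theoretical Results

Throughout this section $\Delta\ge C\log(2k)$. We call an event *likely* if its probability is at least $1-e^{-c\Delta}$.

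### 3.1 Preliminaries

We use two standard Gaussian estimates.

**(G1)** [LM00] If $g\sim N(0,M)$ and $s>0$, then each of the inequalities
$$\tfrac12\operatorname{tr}M-2s\|M\|\le\|g\|^2\le2\operatorname{tr}M+3s\|M\|$$
fails with probability at most $e^{-s}$.

**(G2)** [Gor88] Let $Z$ be a standard Gaussian matrix with $d$ rows. Let $\mathcal T$ be a set of unit vectors with width $w=\mathbb E\sup_{y\in\mathcal T}z^\top y$, where $z\sim N(0,I)$. Then $\inf_{y\in\mathcal T}\|Zy\|\ge\sqrt{d-1}-w-s$ with probability at least $1-e^{-s^2/2}$.

The first lemma describes the covariance that remains in the kernel of a Gaussian block. Its proof uses ratios of elementary symmetric polynomials, an idea from volume sampling [DRVW06].

**Lemma 3.1.** *Let $k<n$ and $k-\Delta/20\le\ell\le k$. Let $0\preceq\Gamma\preceq\Sigma$ with $\operatorname{rank}(\Sigma-\Gamma)\le2$. For independent $g_1,g_2,\ldots\sim N(0,\Gamma)$, let $\Pi_j$ project onto $\{g_1,\dots,g_j\}^\perp$, and put $S_j=\Pi_j\Gamma\Pi_j$. It is likely that*
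$$\operatorname{tr}S_\ell\asymp k\lambda\qquad\text{and}\qquad\|S_\ell\|\le Ck\lambda/\Delta.$$

*Proof.* Put $d=\lfloor\Delta/20\rfloor$ and consider $\ell-2d\le j\le\ell+d$. Let $\gamma_i$ be the eigenvalues of $\Gamma$, and let $E_j$ be their $j$th elementary symmetric polynomial.

**Step 1: the size of $E_j$.** Let $N_x$ be a sum of independent Bernoulli variables with means $\gamma_i/(\gamma_i+x)$. Then
$$\mathbb P(N_x=j)=\frac{E_jx^{-j}}{F(x)},\qquad F(x)=\prod_i(1+\gamma_i/x).$$
Interlacing gives $f(x)-2\le\mathbb EN_x\le f(x)$. Moreover,
$$f(2\lambda)=\sum_i\frac{p_i}{2-p_i}\le k-\frac\Delta2,\qquad f(\lambda/2)=\sum_i\frac{2p_i}{1+p_i}\ge k+\frac\Delta2.$$
Hence $\mathbb EN_x=j$ for some $x\in[\lambda/2,2\lambda]$. In particular, $\operatorname{rank}\Gamma>j$.

If a sum of independent Bernoulli variables has an integer mean, that integer is a mode [Dar64]. Since $\mathbb P(N_x<2j)\ge1/2$, we get $\mathbb P(N_x=j)\ge1/(4j)$. The derivative of $\log\mathbb P(N_y=j)$ with respect to $\log y$ is $\mathbb EN_y-j$. For $y$ between $x$ and $\lambda$, this has absolute value at most $\Delta/2$. Therefore
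$$e^{-\Delta}\le\frac{E_j}{\lambda^jF(\lambda)}\le1.$$

**Step 2: Gram determinants.** Let $D_j$ be the Gram determinant of $g_1,\dots,g_j$. By Cauchy–Binet, $D_j/(j!E_j)$ is a convex combination of variables distributed as $\prod_{i\le j}(\chi_i^2/i)$, with independent factors. Its mean is $1$. By Jensen's inequality, its moment of order $-1/4$ is at most
$$\prod_{i\le j}\mathbb E(\chi_i^2/i)^{-1/4}\le\prod_{i\le j}(1+C/i)\le(ej)^C.$$
By Markov's inequality, it likely lies in $[e^{-\Delta},e^\Delta]$. Together with Step 1, this shows that likely
$$(D_{j+d}/D_j)^{1/d}\asymp k\lambda\qquad\text{for }j=\ell-2d\text{ and }j=\ell.$$

**Step 3: traces.** Write $D_{i+1}/D_i=\|\Pi_ig_{i+1}\|^2=Y_i\operatorname{tr}S_i$. Given $g_1,\dots,g_i$, the variable $Y_i$ is a convex combination of $\chi_1^2$ variables. Its conditional mean is $1$, and that of $Y_i^{-1/4}$ is at most $2$. So a product of $d$ consecutive $Y_i$ likely lies in $[e^{-8d},e^d]$.

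The geometric mean of $\operatorname{tr}S_i$ over each of the two windows in Step 2 is thus of order $k\lambda$. Since $\operatorname{tr}S_i$ is nonincreasing,
$$ck\lambda\le\operatorname{tr}S_\ell\le\operatorname{tr}S_{\ell-d}\le Ck\lambda.$$

**Step 4: the norm.** Condition on $g_1,\dots,g_{\ell-d}$ and put $M=S_{\ell-d}$. Every $x$ in the range of $\Pi_\ell$ satisfies $ZM^{1/2}x=0$, where $Z$ is standard Gaussian with $d$ rows. The unit vectors $M^{1/2}x$ with $\|x\|^2\le d/(16\operatorname{tr}M)$ form a set of width at most $\sqrt d/4$. By (G2), it is likely that none of them lies in $\ker Z$. Hence $\|S_\ell\|\le16\operatorname{tr}M/d$. ∎

**Corollary 3.2.** *There is $c_1>0$ with the following property. In the setting of Lemma 3.1, let $\Pi'$ project onto a subspace of codimension at most $c_1\Delta$ in the range of $\Pi_\ell$. If $g\sim N(0,\Gamma)$ is independent of both projections, then likely $\|\Pi'g\|^2\asymp k\lambda$.*

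*Proof.* For small $c_1$, we likely have $\operatorname{tr}\Pi'\Gamma\Pi'\ge\operatorname{tr}S_\ell-c_1\Delta\|S_\ell\|\ge ck\lambda$. Apply (G1) with $s=c_1\Delta$. ∎

Next we describe the effect of the quantile test. Fix $\mathbf e$ with $\|\mathbf e\|_\Sigma=1$, and from now on put
$$v=\Sigma\mathbf e,\qquad\Gamma=\Sigma-vv^\top.$$
Then $\Gamma\mathbf e=0$. Each row splits as $a_i=\xi_iv+g_i$, where $\xi_i=a_i^\top\mathbf e\sim N(0,1)$ and $g_i\sim N(0,\Gamma)$ are independent. An uncorrupted residual reveals only $\xi_i$.

Accordingly, a *conditioned block* is a matrix $\xi v^\top+G$, where $\xi\ne0$ is fixed and $G$ has independent $N(0,\Gamma)$ rows. We will often *rotate* a group of equations by an orthogonal matrix independent of $G$. This changes neither the update nor the law of $G$.

### 3.2 A Single Projection

We measure progress by the energy
$$V(y)=\|y\|_\Sigma^2+\Lambda\|y\|^2,\qquad\Lambda=Kk\lambda/\Delta,$$
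where the constant $K$ is chosen in the next proof. We first prove the following two propositions for $k<n$, and then extend them to $k>n$. In both, $c_2>0$ is a small constant.

**Proposition 3.3.** *Let $B$ be a conditioned block with $k$ rows. Let $J\subset[k]$ satisfy $|J|\le c_2\Delta$ and $\|\xi_{J^c}\|^2\ge q^2k/128$. It is likely that, for all $u$ supported on $J$,*
$$V(\mathbf e^+)\le(1-c\rho)\Lambda\|\mathbf e\|^2+C\|u\|^2/\Delta.$$

*Proof for $k<n$.* Rotate the rows outside $J$ into $w=rv+g$ and $g_1,\dots,g_\ell$, where $r=\|\xi_{J^c}\|$ and $\ell=k-|J|-1$. Write $\Pi=\Pi_\ell$, so that $\Pi\mathbf e=\mathbf e$. We make three estimates.

**Term 1: the corruption.** Let $\Pi'$ project onto $\{g_1,\dots,g_\ell,g,v\}^\perp\subset\ker B_{J^c}$. For a unit vector $s\in\mathbb R^J$ we have $\Pi'B_J^\top s=\Pi'G_J^\top s$. By Corollary 3.2, its squared norm is likely of order $k\lambda$. For small $c_2$, a union bound over a net of size $C^{|J|}$ extends this two-sided estimate to all unit $s$. Hence $Bx=u$ has a solution in the range of $\Pi'$ with $\|x\|^2\le C\|u\|^2/(k\lambda)$. As $B^\dagger u$ is the shortest solution,
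$$\|B^\dagger u\|^2\le C\|u\|^2/(k\lambda).\tag{2}$$

**Term 2: the $\Sigma$-norm.** Let $y\in\ker B_{J^c}$ and $x=y-\alpha\mathbf e$, where $\alpha\in\mathbb R$. Then $\Pi x=x$ and $r\,v^\top y=-g^\top x$. Thus
$$\|y\|_\Sigma^2=x^\top\Gamma x+(v^\top y)^2\le\Big(\|S_\ell\|+\frac{\|\Pi g\|^2}{r^2}\Big)\|x\|^2\le\frac\Lambda4\|x\|^2,$$
where the last inequality is likely once $K$ is large. Apply this with $y=(I-P)\mathbf e$ and $\alpha=1$, and again with $y=B^\dagger u$ and $\alpha=0$. We obtain
$$\|\mathbf e^+\|_\Sigma^2\le\tfrac\Lambda2\big(\|P\mathbf e\|^2+\|B^\dagger u\|^2\big).\tag{3}$$

**Term 3: the progress.** The vector $\Pi w$ lies in the row space of $B$, and $(\Pi w)^\top\mathbf e=r$. So
$$\frac1{\|P\mathbf e\|}\le\frac{\|\Pi w\|}{r}\le\|\Pi v\|+C\sqrt\lambda.$$
Write $v=\mathbf e/\|\mathbf e\|^2+v_\perp$ with $v_\perp\perp\mathbf e$, and put $z=\sqrt{\mu_n}\,\|\mathbf e\|v_\perp$. For $x\perp\mathbf e$,
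$$x^\top\Gamma x=\|x-(v^\top x)\mathbf e\|_\Sigma^2\ge\mu_n\|\mathbf e\|^2(v^\top x)^2=(z^\top x)^2.$$
Hence $zz^\top\preceq\Gamma$. We may therefore write $g_i=\zeta_iz+g_i'$, with independent $\zeta_i\sim N(0,1)$ and $g_i'\sim N(0,\Gamma-zz^\top)$.

After another rotation these rows become $\|\zeta\|z+g_1',g_2',\dots,g_\ell'$. Corollary 3.2, applied to $\Gamma-zz^\top$, shows that likely
$$\|\Pi z\|\le\frac{\operatorname{dist}(g_1',\operatorname{span}(g_2',\dots,g_\ell'))}{\|\zeta\|}\le C\sqrt\lambda.$$
Since $\|\mathbf e\|\le\mu_n^{-1/2}$, we conclude that
$$\frac{\|\mathbf e\|}{\|P\mathbf e\|}\le1+C\sqrt{\lambda/\mu_n}\le\frac C{\sqrt\rho}.\tag{4}$$

**Combining the terms.** By (1) and (3),
$$V(\mathbf e^+)\le\Lambda\big(\|\mathbf e\|^2-\tfrac12\|P\mathbf e\|^2+\tfrac32\|B^\dagger u\|^2\big).$$
Now insert (2) and (4). ∎

The next result shows that the amplification $1/\Delta$ is attained. It allows a few arbitrary equations, which will let us handle reused rows.

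**Proposition 3.4.** *Let $\theta\le c$. Let $B$ consist of $h\le c_2\Delta$ arbitrary fixed equations together with a conditioned block of $k-h$ rows, the latter carrying a fixed corruption $u$. It is likely that*
$$\|\mathbf e^+\|_\Sigma^2\ge c\operatorname{dist}(u,\mathbb R\xi)^2/\Delta.$$

*Proof for $k<n$.* Rotate the conditioned block into one row $w$ and a matrix $G$ with $\ell=k-h-1$ independent $N(0,\Gamma)$ rows. The corruption $s$ on $G$ has norm $\delta=\operatorname{dist}(u,\mathbb R\xi)$. After a uniformly random rotation, $s$ is uniform on the sphere of radius $\delta$ and independent of all rows.

Then $\mathbf e^+=y+Ms$, where $y$ and $M$ do not depend on $s$. For an independent copy $s'$ and any $\omega>0$, Jensen's inequality gives
$$\mathbb P(\|\mathbf e^+\|_\Sigma\le\omega)^2\le\mathbb P(\|M(s-s')\|_\Sigma\le2\omega).$$
It is likely that $\|s-s'\|\ge\delta$. Rotating once more, it suffices to show that $x=M(1,0,\dots,0)^\top$ likely satisfies $\|x\|_\Sigma^2\ge c/\Delta$.

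This vector solves $Gx=(1,0,\dots,0)^\top$. Its norm is the reciprocal of the distance from the first row of $G$ to the span of the other rows of $B$. By Corollary 3.2, likely $\|x\|^2\le C/(k\lambda)$.

Work in the eigenbasis of $\Gamma$, with decreasing eigenvalues, and write $G=Z\Gamma^{1/2}$. Let $d=\lceil R\Delta\rceil$ for a constant $R\ge3$. Split the coordinates into the first $\ell+d$ (subscript 1) and the rest (subscript 2), appending zero eigenvalues if necessary.

At most $k+2\Delta$ of the $p_i$ exceed $1/2$, because $1\le p_i+2p_i(1-p_i)$ for each of them. The others satisfy $\mu_i\le4\lambda p_i(1-p_i)$. Consequently $\|\Gamma_2\|\le\lambda$ and $\operatorname{tr}\Gamma_2\le4\lambda\Delta$.

Let $\alpha\in\mathbb R^\ell$ minimize $\|Z_1^\top\alpha\|$ subject to having first entry $1$. This regresses one Gaussian row on the other $\ell-1$, so
$$\|Z_1^\top\alpha\|^2\sim\chi^2_{d+1},\qquad\|\alpha\|^2-1\sim\chi^2_{\ell-1}/\chi^2_{d+2}.$$
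These are likely at most $3d$ and $Ck/d$. Since $\alpha$ is independent of $Z_2$, (G1) likely gives $\|\Gamma_2^{1/2}Z_2^\top\alpha\|^2\le11\lambda\Delta\|\alpha\|^2$. Therefore
$$1=\alpha^\top Gx\le\|Z_1^\top\alpha\|\,\|x\|_\Sigma+\|\Gamma_2^{1/2}Z_2^\top\alpha\|\,\|x\|\le\sqrt{3d}\,\|x\|_\Sigma+C\sqrt{\theta+1/R},$$
with $C$ independent of $R$. For large $R$ and small $\theta$, the last term is at most $1/2$. ∎

*Proof of both propositions for $k>n$.* Replace $\Sigma$ by $\Sigma_D=\Sigma\oplus D^{-2}I_D$, the error by $(\mathbf e,0)$, and $B$ by $[B,\ D^{-1}Z_D]$. Here $Z_D$ is an independent $k\times D$ standard Gaussian matrix. In Proposition 3.4 we condition on the padding of the fixed equations.

The $D$ new values $p_i$ sum to at least $k-n\ge1$, so the new ridge parameter is at most $1/D$. As $D\to\infty$, the old $p_i$ tend to $1$, while the new ones tend to $0$ with sum tending to $k-n$. Thus the padded values of $\Delta$ and $\Lambda$ tend to $k-n$ and $0$.

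Put $W=Z_DZ_D^\top/D$, which tends to $I$ almost surely. The matrix $B$ almost surely has full column rank. The first $n$ rows of the padded pseudoinverse are
$$B^\top(BB^\top+W/D)^{-1}=(B^\top W^{-1}B+I/D)^{-1}B^\top W^{-1}\longrightarrow B^\dagger.$$
The remaining rows form a matrix of norm $O(\sqrt D)$, so they contribute $O(D^{-1/2})$ to the $\Sigma_D$-norm.

By Fatou's lemma, the padded inequalities likely hold for infinitely many $D$. Passing to the limit proves both claims, after adjusting the constants. ∎

**Remark 3.5.** Take an uncorrupted block with $k<n$ and $r^2\asymp k$, and let $\mathbf e$ be an eigenvector for $\mu_n$. In the notation of Term 3,
$$\frac{\|P\mathbf e\|^2}{\|\mathbf e\|^2}=\frac{r^2\mu_n}{r^2\mu_n+\|\Pi g\|^2},$$
which is likely of order $\rho$. So (4) is sharp even without corruptions.

### 3.3 Convergence

*Proof of Theorem 1.3.* Fix a constant $\eta>0$ that is small in terms of the constants in Proposition 3.3. The hypotheses imply $\rho\ge1/m$.

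**Step 1: regular samples.** We define a family $\mathcal F$ of possible corrupted positions in a sample. It is closed under subsets, has at most $e^{\eta\Delta}$ members, and each member has size at most $\eta\Delta$.

In case (a), take all subsets of the marked positions if there are at most $\eta\Delta$ marks, and take $\{\emptyset\}$ otherwise. Since $\beta t\le\eta\Delta/10$, the latter has probability at most $e^{-\eta\Delta}$ on average over the marks.

In case (b), increase $\beta$ until $\beta\log(e/\beta)=c\theta$, and take all sets of size at most $s=10\beta t$. There are at most $(et/s)^s\le e^{\eta\Delta}$ of them. Whatever the adversary chooses, a sample has more than $s$ corruptions with probability at most $e^{-s}$. Here $s\ge c\Delta/\log k\ge c\sqrt\Delta$.

Put $z_i=\Sigma^{-1/2}a_i$. Call a sample *regular* if its corrupted positions form a member of $\mathcal F$ and
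$$\|z_i\|\le m,\qquad\|Z_\tau^\dagger\|\le\sqrt k\,e^{3t/\Delta}\tag{5}$$
for all of its rows $i$ and all of its $k$-subsets $\tau$.

The quantity $\|Z_\tau^\dagger\|_F^2$ is a sum of $\min(k,n)$ reciprocals of $\chi^2_{|n-k|+1}$ variables. Also, $\mathbb P(\chi^2_{|n-k|+1}\le y^2)\le y^\Delta$ for $y\le1$. A union bound shows that (5) fails with probability at most $2e^{-t}$ on average over $A$.

Now apply Markov's inequality. Outside an event of probability $e^{-c\Delta}$ over $A$ and the marks, each sample is irregular with conditional probability at most $e^{-c\sqrt\Delta}$.

A regular sample has at least $k$ uncorrupted rows, so every accepted residual is at most $m\|\mathbf e\|_\Sigma$. The form $V$ has condition number at most $\kappa$. By (5), every regular step therefore satisfies
$$V(\mathbf e^+)\le\kappa\big(1+km\sqrt\kappa\,e^{3t/\Delta}\big)^2V(\mathbf e)\le e^{CL/\theta}V(\mathbf e).\tag{6}$$

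**Step 2: one direction.** Fix $\mathbf e$ with $\|\mathbf e\|_\Sigma=1$, and put $\omega=(m\kappa)^{-4}$. Call a sample *bad for $\mathbf e$* if it satisfies (5), yet some step fails to multiply $V$ by at most $1-c\rho$. Here the step may start from any $\mathbf e'$ with $\|\mathbf e'-\mathbf e\|_\Sigma\le\omega$, and may use any corruption with support in $\mathcal F$.

We claim that $t$ independent rows are likely not bad. The following properties of the variables $\xi_i=a_i^\top\mathbf e$ are likely:

- At least $(1+q)t/2$ of the $|\xi_i|$ are at most $C$, and at most $k/4$ are at most $q/8$. This follows from Chernoff's bound.
- We have $\|\xi_J\|^2\le8\eta\Delta$ for all $J\in\mathcal F$. This follows from (G1) and a union bound.
- No interval of length $t^{-2}$ contains more than $\eta\Delta$ of the $|\xi_i|$. This fails with probability at most $t^{1-\lfloor\eta\Delta\rfloor}$.

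Condition on such a $\xi$. Let $\tau$ be the accepted block, $J$ its corrupted part, and $y$ the least $|\xi_i|$ among the rejected uncorrupted rows. By (5), $|a_i^\top\mathbf e'-\xi_i|\le t^{-2}/2$. So every uncorrupted row with $|\xi_i|<y$ is accepted, and none with $|\xi_i|>y+t^{-2}$ is.

It follows that $(\tau,J)$ belongs to a list, determined by $\xi$ and $\mathcal F$, of at most $|\mathcal F|^2\,t\,2^{\eta\Delta}\le e^{4\eta\Delta}$ pairs. Each pair satisfies the hypotheses of Proposition 3.3. For small $\eta$, its conclusion likely holds for all of them at once.

At least $k$ uncorrupted residuals are at most $C$, and hence so are all accepted residuals. Thus $|u_i|\le|\xi_i|+C$ on $J$, and $\|u\|^2\le C\eta\Delta$. For small $\eta$ we obtain
$$V\big((I-P)\mathbf e+B^\dagger u\big)\le(1-c\rho)\Lambda\|\mathbf e\|^2+\tfrac12\le(1-c\rho)V(\mathbf e).$$
Both $\mathbf e'-\mathbf e$ and $(I-P)(\mathbf e'-\mathbf e)$ have energy at most $\kappa^2\omega^2V(\mathbf e)\le m^{-8}V(\mathbf e)$. The claim follows from the triangle inequality for $\sqrt V$, after decreasing $c$.

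**Step 3: all directions.** Let $U_{\mathbf e}$ be the fraction of samples from the system that are bad for $\mathbf e$. Its mean is at most $e^{-2s}$, where now $s=c\Delta$. Following [Hoe63], write $U_{\mathbf e}$ as an average, over permutations of the rows, of means of $M=\lfloor m/t\rfloor$ independent indicators. Jensen's inequality gives
$$\mathbb E\exp(sMU_{\mathbf e})\le(1+e^{-s})^M.$$
For $\delta\ge1/m\ge e^{-s}$, it follows that $\mathbb P(U_{\mathbf e}>\delta)\le e^{-c\theta m\delta}$.

Take $\delta=CnL/(\theta m)$ and an $\omega$-net of the $\Sigma$-unit sphere with at most $e^{5nL}$ points. With probability at least $1-m^{-n}$, we have $U_{\mathbf e}\le\delta$ at every point of the net.

**Step 4: iteration.** Call a step bad if its sample is bad for the net point nearest to the normalized current error. Given the past, this has probability at most $\delta$. Put $\gamma=c'\rho\theta/L$ with $c'$ small.

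Dominate the bad steps by independent Bernoulli variables and apply the maximal inequality for their running averages. Except with probability $\delta/\gamma\le\varepsilon$, at most $\gamma j$ of the first $j$ steps are bad, for every $j$.

If the first $N$ samples are also regular, then (6) and homogeneity give
$$V(\mathbf e_j)\le\exp\big(-c\rho(1-\gamma)j+C\gamma jL/\theta\big)V(\mathbf e_0)\le e^{-c\rho j/4}V(\mathbf e_0)$$
for $j\le N$. Passing to the Euclidean norm costs a factor of at most $\kappa$. ∎

*Proof of Theorem 1.5.* We need replacements for Proposition 3.3 and for (6). Take a conditioned block with $|J|\le k/20$ and $r^2\ge q^2k/128$. Rotate the rows outside $J$ into $w=rv+g$ and a matrix $G$ with at least $0.9k$ rows. Write $\|x\|_*^2=x^\top(\Gamma+\nu I)x$, and note that $f(\nu)\le k/2$.

The unit vectors $\Gamma^{1/2}x$ with $\nu\|x\|^2\le1/4$ form a set of width at most $\sqrt{5f(\nu)/4}\le\sqrt{5k/8}$. By (G2) and (G1), with probability at least $1-e^{-ck}$, all $x$ satisfy
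$$\|Gx\|^2+k\nu\|x\|^2\ge ck\|x\|_*^2,\qquad|g^\top x|\le2\sqrt k\,\|x\|_*.$$
For $x=y-\mathbf e$ we have $Gx=Gy$ and $r\,v^\top y=w^\top y-g^\top x$. Since $\|y\|_\Sigma^2=x^\top\Gamma x+(v^\top y)^2$, there is a constant $K\ge1$ such that
$$k\|y\|_\Sigma^2\le K\big(\|By\|^2+k\nu\|y-\mathbf e\|^2\big)\qquad\text{for all }y.$$

The new error minimizes $\phi(y)=\|By-u\|^2+k\nu\|y-\mathbf e\|^2$. Hence
$$\phi(0)=\phi(\mathbf e^+)+\|B\mathbf e^+\|^2+k\nu\|\mathbf e^+\|^2.$$
Define $V$ with $\Lambda=K\nu$. The last two displays give
$$V(\mathbf e^+)\le\Lambda\|\mathbf e\|^2+K\|u\|^2/k.$$
If $\|u\|^2\le C\eta k$, the right side is at most
$$V(\mathbf e)-\tfrac12\le\Big(1-\frac{c\mu_n}{\mu_n+\nu}\Big)V(\mathbf e).$$

The matrix applied to the residual has norm at most $1/(2\sqrt{k\nu})$. As $\nu\ge\mu_n$, (6) holds with $\theta=1$, and the second condition in (5) can be dropped. Steps 1–4 now apply with $\Delta=k$. The regularized analogue of $I-P$ is still a Euclidean contraction, as Step 2 requires. ∎

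### 3.4 Breakdown

To stall the method for many passes over a fixed system, we need a very small failure probability at every iterate simultaneously. The next lemma provides this through a variant of double sampling [HW87]. It uses the fact that $s$ polynomials of degree at most two in $n$ variables realize at most $(Cs)^n$ sign patterns [PR93].

**Lemma 3.6.** *Let $X_1,\dots,X_m$ be i.i.d. equations, with $m\ge Cnt^3$ and $t\ge\log n$. Let $h\ge1$ and $e^{-t}\le\delta\le1$. Suppose that a notion of a $t$-tuple being bad for $\mathbf e\in\mathbb R^n$ has two properties:*

1. *For each tuple, badness is determined by the signs of at most $C^t$ polynomials in $\mathbf e$ of degree at most two.*
2. *For each $\mathbf e$, a tuple with at most $h$ arbitrarily fixed entries, the rest being i.i.d., is bad with probability at most $\delta$.*

*Then, with probability at least $1-e^{-t}$, for every $\mathbf e$ the fraction of bad samples is at most $C(\sqrt\delta+e^{-h/4})$.*

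*Proof.* Let $U$ be the supremum of this fraction over $\mathbf e$. Draw $2p$ independent samples, where $p=\lceil C_0nt\rceil$. Then $\mathbb EU^{2p}$ is at most the probability that all of them are bad for a common $\mathbf e$.

Call a sample *crowded* if more than $h$ of its indices occur in other samples. If more than $p$ samples are crowded, then at least $j=\lceil ph/2\rceil$ of the $2pt$ draws repeat an index from an earlier sample. This has probability at most
$$\binom{2pt}{j}\Big(\frac{4pt}m\Big)^j\le\Big(\frac{16e\,pt^2}m\Big)^j\le e^{-ph/2}.$$

Otherwise, select $p$ uncrowded samples, and condition on all indices and all shared equations. The selected samples become independent, and each satisfies property 2. Extend each to a list of $M=\lceil1/\delta\rceil$ independent copies. Let $N_i(\mathbf e)$ count the bad members of list $i$.

Suppose that the original samples are all bad for some $\mathbf e$. Given those samples, $\mathbb E\prod_iN_i(\mathbf e)\le2^p$. So $\prod_iN_i(\mathbf e)\le2^{p+1}$ with conditional probability at least $1/2$.

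On the other hand, as $\mathbf e$ varies, the lists show at most $(pMC^t)^n\le e^p$ patterns of badness, provided that $C_0$ is large. Shuffle each list independently, which preserves their law. A given pattern with $\prod_iN_i\le2^{p+1}$ makes every first member bad with probability at most $2^{p+1}M^{-p}$.

Combining these bounds,
$$\mathbb EU^{2p}\le e^{-ph/2}+4(2e\delta)^p.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1.4.* In both cases the hypothesis forces $\theta\le1/C$, so Proposition 3.4 is available. We apply Lemma 3.6 with $h=\lfloor c_2\Delta\rfloor\le k/4$ and $\delta=e^{-c\sqrt\Delta}$. Put $a=q/4$.

**(a)** Call a sample bad for $\mathbf e$ if $\|\mathbf e\|_\Sigma\ge\sigma>\|\mathbf e^+\|_\Sigma$. Property 1 holds because the block is determined by comparing squared residuals, and $\mathbf e^+$ is affine in $\mathbf e$ for each block.

For property 2, rescale so that $\|\mathbf e\|_\Sigma=1\ge\sigma$. Each random residual $\xi_i-u_i$ has density at most $(2\pi)^{-1/2}$. It is therefore likely that at most $k/2$ of them lie in $[-a,a]$, and then all of those are accepted.

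Consider the corrupted rows with $u_i\in[a\sigma/4,a\sigma/2]$. Since $\beta t\ge\Delta$, it is likely that at least $c\beta t$ of them have $\xi_i\in[0,a/2]$, and at least $c\beta t$ have $\xi_i\in[-a/2,0]$. All these rows are accepted. For any real $\alpha$, one of the two groups has $\alpha\xi_i\le0$ throughout. On the accepted random rows, it follows that
$$\operatorname{dist}(u,\mathbb R\xi)^2\ge c\beta k\sigma^2.$$

Given all the pairs $(\xi_i,u_i)$, the accepted random rows form a conditioned block. Proposition 3.4 shows that likely $\|\mathbf e^+\|_\Sigma^2\ge c\sigma^2\beta/\theta\ge\sigma^2$. Lemma 3.6 and a union bound over the iterations prove (a).

**(b)** We may assume that $\beta\le q/4$, at the cost of a constant in the hypothesis. The hypothesis implies $\beta\ge1/k$, and hence $\beta t\ge\sqrt\Delta$. Choose $y$ with $\mathbb P(|N(0,1)|>y)=\beta/2$, so that $y^2\ge c\log(e/\beta)$.

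At error $\mathbf e$, the adversary sets $b_i^c=a_i^\top\mathbf e$ whenever $|a_i^\top\mathbf e|>y\|\mathbf e\|_\Sigma$. This makes those residuals zero. The sets of rows so defined come from a class of VC dimension $O(n)$. By the uniform law of large numbers, with probability at least $1-e^{-k}$, the corrupted fraction is at most $\beta/2+C\sqrt{(n+k)/m}\le\beta$ for all $\mathbf e$.

Call a sample bad if $\|\mathbf e^+\|_\Sigma<2\|\mathbf e\|_\Sigma$. Property 1 holds as before. Normalize $\|\mathbf e\|_\Sigma=1$. A random residual lies in $[-a,a]$ with probability at most $q/5+q/8$, so it is again likely that all such rows are accepted.

Let $X$ and $Y$ be the sums of $\xi_i^2$ over the corrupted and the uncorrupted accepted random rows. With probability at least $1-e^{-c\beta t}$, we have $X\ge c\beta ty^2$ and $Y\ge ck$. Then
$$\operatorname{dist}(u,\mathbb R\xi)^2=\frac{XY}{X+Y}\ge ck\beta\log(e/\beta).$$
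Proposition 3.4 likely gives $\|\mathbf e^+\|_\Sigma^2\ge c\beta\log(e/\beta)/\theta\ge4$. We conclude as in (a). ∎

## 4 Examples

These examples are computed from the definition of $\theta$. The size hypotheses of the theorems are assumed throughout.

### 4.1 Isotropic Systems

For $\Sigma=I$,
$$\rho=\min(k/n,1),\qquad\theta=\frac{|n-k|}{\max(n,k)}.$$
For $n/2\le k\le2n$, a sample can thus carry on the order of $|n-k|$ randomly placed corruptions, and no more.

### 4.2 Coherent and Ill-Conditioned Systems

**A few large eigenvalues.** Suppose that $\mu_{r+1}=\dots=\mu_n$ and $2r\le k\le n/2$. Then $(k-r)/(n-r)\le p_n\le1/2$, which gives $\theta\ge1/4$ and $\rho\ge k/(2n)$. The case $r=1$, $\kappa\asymp n$ is a Gaussian analogue of the coherent systems on which averaging was slow in [CJNR22]. Projection with $k=n/2$ has both a constant rate and a constant breakdown point there.

**Power laws.** Let $\mu_i=i^{-\alpha}$ with $\alpha>1$. A Riemann sum gives $\theta\to1/\alpha$ as $k\to\infty$ and $n/k\to\infty$; compare [ZSVS24].

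**A spectral gap.** Let half of the eigenvalues equal $\kappa$ and the rest equal $1$, and take $k=n/2$. Then $\lambda=\sqrt\kappa$ and
$$\theta=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Matching the block size to the number of large eigenvalues lowers the breakdown point to order $\kappa^{-1/2}$, although the block is far from square.

### 4.3 Projective vs Averaged

Treat $k<n$ as a real variable. Since $\lambda f'(\lambda)=-\Delta$ and $\rho/(1-\rho)=\mu_n/\lambda$,
$$\frac{d}{d\log k}\log\frac{\rho}{1-\rho}=\frac1\theta.\tag{7}$$
So wherever the speed $\rho/(1-\rho)$ grows locally like $k^\alpha$, the breakdown point has order $1/\alpha$. The superlinear gain that makes projection attractive costs a corresponding amount of robustness. Theorem 1.5 avoids this cost with an update between the two classical ones: it tends to projection as $\nu\to0$, and its direction tends to the averaged one as $\nu\to\infty$.

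Very fragile block sizes are also rare. We have $\mu_n\le k\lambda_k/(n-k)\le\mu_1$. For $k_0\le n/4$, integrating (7) therefore gives
$$\int_{k_0}^{2k_0}\frac{dk}{k\theta}=\log\frac{\lambda_{k_0}}{\lambda_{2k_0}}\le\log(3\kappa).$$
For every covariance, at least half of the interval $[k_0,2k_0]$ thus has $\theta\ge1/(4\log(3\kappa))$. Rounding $k$ changes $\Delta$ by at most one, since $|d\Delta/dk|\le1$.

## 5 Conclusion

For Gaussian systems, one spectral quantity determines the robustness of projective quantile block Kaczmarz. The thresholds are sharp up to constants for both randomly placed and adaptive corruptions, and regularization removes the fragile block sizes.

Several questions remain. For corruptions placed adversarially once and then held fixed, our bounds differ by a factor $\log(e/\theta)$. We do not treat block sizes for which $\Delta$ is below a squared logarithm, and this excludes $k=n$ itself. The breakdown theorem assumes $m\ge Cnk^3$, which is probably more than necessary. Finally, the proofs rely on rotation invariance, so other row distributions will need a different argument.

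## References

- [BJK15] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.
- [CJNR22] L. Cheng, B. Jarman, D. Needell, E. Rebrova. On block accelerations of quantile randomized Kaczmarz for corrupted systems of linear equations. arXiv:2206.12554.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- [Dar64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- [DLLM20] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- [DNRY25] M. Dereziński, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. 2025.
- [DR24] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
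- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2006.
- [GHL25] G. Goldshlager, J. Hu, L. Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- [HMR23] J. Haddock, A. Ma, E. Rebrova. On subsampled quantile randomized Kaczmarz. arXiv:2308.07987.
- [HMRT22] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- [HNRS22] J. Haddock, D. Needell, E. Rebrova, W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. arXiv:2009.08089.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
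- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [Log26] Quantile randomized Kaczmarz with logarithmic subsample size and infinite-horizon convergence. arXiv:2612.37943.
- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- [RN21] E. Rebrova, D. Needell. On block Gaussian sketching for the Kaczmarz method. *Numer. Algorithms*, 2021.
- [RV06] P. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 2006.
- [SR26] S. Shvaiko, E. Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926.
- [SS19] Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.
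- [Ste23] S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554.
- [ZSVS24] L. Zhou, J. B. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. arXiv:2306.13185.
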